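# Surface-Based Thrust Control and Sharp Drift Laws for a Quadrotor UAV in the Attitude Mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** The attitude mode of a geometric quadrotor controller leaves only the total thrust for position control, and is therefore reserved for short maneuvers. This paper determines how long it can be used, for a rigid body with bounded rotor thrusts and no drag. Suppose that the command is the attitude of an unknown flight with bounded speed, bounded angular rate and a thrust reserve. In still air, and with any fixed finite preview, the least worst-case position drift is of order $t^{3/2}$. If a small mean pointing error $\alpha$ is allowed, and the commanded thrust axis keeps a small mean distance $\mu$ from every plane through the origin, the order is $\min\{t^{3/2},(\mu+\alpha)^{-3}\}$. These orders are attained by one memoryless surface-based thrust law, with brief tilts added when $\alpha>0$. The same law attains the exact wind threshold for bounded flight along any attitude history that the rotors can realize. If the underlying flight is known and $\mu>0$, the thrust alone yields exponential position tracking in still air from every initial position and velocity, provided the attitude loop converges exponentially within the rotor limits.

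## I. Introduction

A quadrotor has four inputs and six degrees of freedom. Once three inputs are spent on its attitude, it can only push along an axis that has already been chosen. Geometric control systems deal with this through flight modes. Lee, Leok and McClamroch [2], and later Ramp and Papadopoulos [1], build complex maneuvers by alternating an attitude control mode (ACM) with position control. Both recommend the ACM for short intervals only, and suggest using its free thrust to track an altitude.

Much is known when position has priority, including full-pose tracking with laterally bounded force [5], global tracking under saturation [6], and practical tracking through free fall [7]. The closest works that give priority to attitude are [3], [4]. They project a position feedback into the null space of the moment allocation. Its effect on position is shown in simulation, and [3] again limits the method to short intervals. To my knowledge, it has not been determined how long the ACM can last, or how often it must be interrupted.

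This paper answers both questions for the model of [1], with individual rotor limits. The contributions are:

(a) **A drift law, sharp up to constant factors.** Consider still air and commands that some flight can follow with bounded speed, bounded angular rate and a thrust reserve. The best worst-case drift is of order $\min\{t^{3/2},(\mu+\alpha)^{-3}\}$ for large $t$ and small $\mu,\alpha$ (Propositions 5 and 6). The lower bound covers every controller with a fixed finite preview, whatever its modes or memory. It holds even for commands that could be flown inside an arbitrarily small ball if they were known in full.

(b) **An exact wind threshold.** For any attitude history that the rotors can realize, one thrust law keeps the position bounded in all winds below an explicit threshold. Above it, some constant wind defeats every thrust history (Proposition 3).

(c) **Pose tracking without a position mode.** A known, compatible position reference can be tracked in the ACM, uniformly in the starting time, exactly when the thrust axis is persistently exciting. This is proved in still air, with a thrust reserve and exact attitude tracking. Convergence survives exponentially decaying attitude transients within the rotor limits (Proposition 4).

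Several ideas are borrowed. Choosing the input that best decreases a quadratic function underlies Blackwell's approachability theorem [8] and max-weight scheduling [9]. The orthogonal steps in the lower bound come from Spencer's balancing games [10]. The new difficulty there is to realize them by a smooth, bounded quadrotor flight whose attitude conceals the next step. Contribution (c) adapts the cascade used for wheeled robots in [11], with an excitation estimate in the spirit of [12] and nested saturations [13].

## II. Quadrotor Kinetics Model

The inertial frame is $\{E_1,E_2,E_3\}$, with $E_3$ pointing up, and the body frame is $\{e_1,e_2,e_3\}$. Units of length and time are fixed arbitrarily, and $|\cdot|$ is the Euclidean norm.

**Table I. Definitions of variables.**

| Symbol | Meaning |
|---|---|
| $x,\ v$ | Position and velocity in the inertial frame |
| $R,\ \omega$ | Attitude and body angular velocity |
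| $b=Re_3$ | Thrust axis |
| $m,\ J,\ g$ | Mass, inertia matrix, gravity constant |
| $f_i,\ u$ | Rotor thrusts and control moment |
| $a=\frac1m\sum_i f_i$ | Total thrust per unit mass |
| $w(t)$ | Wind force per unit mass, measurable and exogenous |
| $d_0,\ b_T$ | Arm length and torque coefficient |

With $S(\cdot)$ the cross product map, the equations of motion are
$$\dot x=v,\qquad \dot v=ab-gE_3+w,\tag{1}$$
$$\dot R=RS(\omega),\qquad J\dot\omega=u-\omega\times J\omega,\tag{2}$$
where $u=\big(d_0(f_2-f_4),\ d_0(f_3-f_1),\ b_T(f_2+f_4-f_1-f_3)\big)$.

The rotors obey $0\le f_i\le f_{\max}$, and $A=4f_{\max}/m>g$. Inverting the allocation gives $f_i=ma/4+\lambda_i(u)$, where the $\lambda_i$ are linear and sum to zero. The rotor limits are therefore equivalent to $a\in[a_-(u),a_+(u)]$, where
$$a_-(u)=-\tfrac4m\min_i\lambda_i(u)\ge0,\qquad a_+(u)=A-\tfrac4m\max_i\lambda_i(u)\le A.\tag{3}$$
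Both functions are Lipschitz. A moment is *realizable* if $a_-(u)\le a_+(u)$. Along an attitude history with realizable moments, the largest acceleration available in a direction $q$ is
$$h(t,q)=\max_{a\in[a_-(u(t)),\,a_+(u(t))]}q^T\big(a\,b(t)-gE_3\big).\tag{4}$$

## III. Quadrotor Tracking Controls

Two ways of flying an attitude command are considered:

- *Uninterrupted ACM:* the moment tracks the command, and only the thrust responds to position.
- *Interrupted ACM:* the vehicle may leave the command, within a budget on its mean pointing error.

Fix $V,\Omega,T>0$ and $0<r<\min\{g,A-g\}$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on these numbers and the vehicle. Write $I_k=[kT,(k+1)T]$ and $0^{-3}=\infty$. Two auxiliary estimates, Propositions 1 and 2, are in Appendix A.

### A. Attitude Control Mode

*1) Attitude commands.* Let $R_d:[0,\infty)\to\mathrm{SO}(3)$ be $C^2$, with angular velocity $\omega_d$, thrust axis $b_d=R_de_3$ and moment $u_d=J\dot\omega_d+\omega_d\times J\omega_d$. The command is *flyable* if $|\omega_d|\le\Omega$ and there are a $C^2$ curve $x_d$ and a thrust $a_d$ such that
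$$\ddot x_d=a_db_d-gE_3,\qquad|\dot x_d|\le V,\qquad a_-(u_d)+r\le a_d\le a_+(u_d)-r.\tag{5}$$
The pair $(x_d,a_d)$ is called a *witness*. Except in Proposition 4, the controller is not given one.

For $0\le\mu\le1$, let $\mathcal C_\mu$ be the set of flyable commands satisfying
$$\frac1T\int_t^{t+T}|q^Tb_d|\,d\tau\ge\mu|q|\qquad\text{for all }t\ge0,\ q\in\mathbb R^3.\tag{6}$$
Thus $\mathcal C_0$ contains all flyable commands.

For a $T$-periodic witness, (6) holds with some $\mu>0$ exactly when the path does not lie in a vertical plane. Indeed, $q^Tb_d\equiv0$ means $q^T\ddot x_d\equiv-gq_3$. By periodicity, this says that $q_3=0$ and $q^Tx_d$ is constant.

*2) Attitude tracking controller.* Let $\Psi=\frac12\mathrm{tr}[I-R_d^TR]$, $e_R=\frac12S^{-1}(R_d^TR-R^TR_d)$ and $e_\omega=\omega-R^TR_d\omega_d$. The controller of [1] is
$$u=\omega\times J\omega-J\Big(\tfrac{k_R}{k_\omega}\dot e_R+S(\omega)R^TR_d\omega_d-R^TR_d\dot\omega_d+\eta(k_Re_R+k_\omega e_\omega)\Big).\tag{7}$$
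For positive gains with $\eta>k_R/k_\omega^2$, it makes the zero error exponentially stable. The region of attraction contains the set where $\Psi<2$ and $|e_\omega|^2<2\eta k_R(2-\Psi)$ [1, Proposition 3]. In particular, zero initial errors give $R\equiv R_d$.

Nonzero initial errors will enter only through the condition
$$u(t)\text{ is realizable and }\ \|R-R_d\|+|u-u_d|\le C_0e^{-\lambda t}\quad\text{for all }t\ge0,\tag{8}$$
with some $C_0,\lambda>0$. For a flyable command, (7) satisfies (8) when the initial attitude errors are small, because of the reserve $r$. For large errors, realizability is an assumption.

### B. Position Control in the Uninterrupted ACM

*1) Position surface and thrust controller.* To hold the vehicle near the origin, the linear position surface of [1] is replaced by
$$s=v+\frac{x}{2N^2},\qquad N=(1+|x|^2+|v|^6)^{1/6}.\tag{9}$$
Far from the origin, the speed on $s=0$ is of order $|x|^{1/3}$. The thrust controller is
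$$a=\frac{a_++a_-}{2}-\frac{a_+-a_-}{2}\tanh(b^Tp),\qquad p=\Big(\frac{\partial s}{\partial v}\Big)^Ts=s-\frac{|v|^4\,x^Ts}{N^8}\,v,\tag{10}$$
with $a_\pm$ evaluated at the current moment. It is memoryless, has no singularity, and respects the rotor limits whenever the moment is realizable. It uses none of $V,\Omega,T,r,\mu$.

For a given attitude history, define
$$W^*=\sup_{\tau>0}\frac{H(\tau)}\tau,\qquad H(\tau)=\inf_{t\ge0,\ |q|=1}\int_t^{t+\tau}h(\sigma,q)\,d\sigma.\tag{11}$$

**Proposition 3.** Fix any attitude history with realizable moments, and let $W\ge0$.

(i) If $W<W^*$, there is a radius $\varrho$ such that (10) gives $\limsup_{t\to\infty}|x(t)|\le\varrho$ for every wind with $|w|\le W$ and all $x(0),v(0)$.

(ii) If $W>W^*$, there is a constant wind of norm $W$ for which every thrust history within the rotor limits gives an unbounded position.

**Proof.** See Appendix B.

Knowing the future attitude and wind therefore cannot raise the threshold attained by (10).

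If $R\equiv R_d$ is flyable, choosing $a=a_d\pm r$ in (4) gives
$$h(t,q)\ge q^T\ddot x_d+r|q^Tb_d|.\tag{12}$$
On $\mathcal C_\mu$ it follows that $H(jT)\ge jTr\mu-2V$ for every positive integer $j$, so $W^*\ge r\mu$. Every command with $\mu>0$ can thus be flown indefinitely in the ACM.

*2) Pose tracking controller.* Suppose now that a witness is known, and put $e_x=x-x_d$ and $e_v=v-\dot x_d$. Define
$$s_x=e_v+\frac{\kappa e_x}{\sqrt{1+|e_x|^2}},\qquad a=\operatorname{clip}\big(a_d-r\tanh(b_d^Ts_x)\big),\tag{13}$$
where clip is the projection onto $[a_-(u),a_+(u)]$.

**Proposition 4.** Let $w=0$, let $R_d\in\mathcal C_\mu$ with $\mu>0$, and assume (8). If
$$0<\kappa\le\frac{\mu^2\min\{4,r\}}{32(1+rT)^2},\tag{14}$$
then (13) drives $e_x$ and $e_v$ to zero exponentially from every initial position and velocity, with a prefactor depending on the initial errors. If $R\equiv R_d$, the convergence is uniform over starting times and bounded sets of initial errors.

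Conversely, suppose that $R\equiv R_d$ is flyable but violates (6) for every choice of $T,\mu>0$. Then no thrust controller achieves such uniform convergence, even locally.

**Proof.** See Appendix C.

No position error enters the attitude loop here. Hence there is no commanded force to normalize, and no assumption that it stays nonzero.

### C. Duration and Interruption of the ACM

*1) Correction windows.* Fix a smooth $\chi$ with values in $[0,1]$, compact support in $(0,T)$ and $\int\chi=T/2$. Let $\alpha_0\in(0,1]$ be the small constant chosen in Appendix D.

Given $0<\alpha\le\alpha_0/2$, put $n_c=\lceil\alpha_0/\alpha\rceil$. Call $I_k$ a *correction window* if $n_c$ divides $k+1$. On such a window, (7) is given the command
$$R_c(t)=\exp\!\big(\alpha_0\chi(t-kT)\,S(b_d(t)\times\hat q_k)\big)R_d(t),\qquad\hat q_k=-\frac{p(kT)}{|p(kT)|},\tag{15}$$
with $\hat q_k=0$ if $p(kT)=0$. At all other times, and at all times if $\alpha=0$, it is given $R_c=R_d$. The thrust is always (10).

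**Proposition 5.** Let $w=0$, $R_d\in\mathcal C_\mu$ and $0\le\alpha\le\alpha_0/2$, and let the initial attitude and angular velocity errors be zero. Then (7), (10), (15) respect the rotor limits, and for all $t\ge0$,
$$\int_0^t|b-b_d|\,d\tau\le\alpha t,\tag{16}$$
$$|x(t)|\le C\Big(1+|x(0)|+|v(0)|^3+\min\{t^{3/2},(\mu+\alpha)^{-3}\}\Big).\tag{17}$$
Moreover, $\limsup_{t\to\infty}|x(t)|\le C(\mu+\alpha)^{-3}$. For $\alpha=0$, both position bounds hold for any attitude loop satisfying (8), with $C$ depending also on $C_0$ and $\lambda$.

**Proof.** See Appendix D.

*2) Limits for every controller.* Let $w=0$, and start at $x=v=0$ with zero attitude and angular velocity errors. A *controller with preview* $L\ge0$ assigns to each command measurable rotor thrusts within the limits. The only further requirement is causality: commands that agree on $[0,t+L]$ receive thrusts that agree almost everywhere on $[0,t]$. This includes state feedback with memory, mode switching and predictive control.

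The controller has *budget* $\alpha$ on $\mathcal C_\mu$ if (16) holds for all $t$ and all commands in that class. Define
$$D_L(t,\mu,\alpha)=\inf\ \sup_{R_d\in\mathcal C_\mu}\ \max_{0\le\tau\le t}|x(\tau)|,$$
where the infimum is over controllers with preview $L$ and budget $\alpha$. The main result is the following.

**Proposition 6.** For every finite $L\ge0$ there are $c,C,t_0,\mu_0>0$, which may depend on $L$, with these properties.

(i) For $t\ge t_0$ and $\mu,\alpha\in[0,\mu_0]$,
$$c\min\{t^{3/2},(\mu+\alpha)^{-3}\}\le D_L(t,\mu,\alpha)\le C\min\{t^{3/2},(\mu+\alpha)^{-3}\}.\tag{18}$$

(ii) For every controller with preview $L$ and budget $0$ on $\mathcal C_0$, some command in $\mathcal C_0$ gives $\limsup_{t\to\infty}t^{-3/2}|x(t)|\ge c$.

(iii) For every controller with preview $L$ and every $\alpha\in(0,\mu_0]$, some command in $\mathcal C_0$ gives
$$\limsup_{t\to\infty}|x(t)|\ge c\,\alpha^{-3}\qquad\text{or}\qquad\liminf_{t\to\infty}\frac1t\int_0^t|b-b_d|\,d\tau\ge\alpha.$$

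For any $\delta>0$, the lower bounds can be realized by commands whose witness starts at rest at the origin and satisfies $|x_d^{(j)}(t)|\le\delta$ for $0\le j\le4$ and all $t$. The constants then depend also on $\delta$.

**Proof.** See Appendix E.

Consider a ball of large radius $\varrho$ and the class of all flyable commands. By (18), the longest time for which the uninterrupted ACM can be guaranteed to stay in the ball is of order $\varrho^{2/3}$.

To stay there forever, it is necessary and sufficient in the worst case to leave the command for a fraction of time of order $\varrho^{-1/3}$. Necessity follows from $|b-b_d|\le2$. Sufficiency follows because correction windows occupy the fraction $1/n_c\le\alpha/\alpha_0$.

The obstacle is missing information. A controller that knew the whole command could fly the witness and remain within $\delta$ of the origin.

## IV. Results

The following examples are computed analytically.

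### A. Comparison with altitude hold

Take the attitude of the flight $x_d=\rho(\cos\sigma t,\sin\sigma t,\cos\sigma t)$, with $k=\rho\sigma^2/g\in(0,1)$. Assume that the rotors can fly it with a reserve.

If the ACM holds a constant altitude, as it can by [2, Proposition 2], then $aE_3^Tb=g$ and
$$\dot v_1=-\frac{gk\cos\sigma t}{1-k\cos\sigma t}.$$
The mean of this acceleration is $-g\big((1-k^2)^{-1/2}-1\big)$, so the drift is quadratic. For $k=0.3$, its leading term is about $0.24\,t^2$ in SI units.

The path lies in no vertical plane, so (6) holds with $T=2\pi/\sigma$ and some $\mu>0$. With the same attitude, (10) keeps the position bounded without knowing $x_d$, and (13) makes it converge to $x_d$.

### B. Sustained attitude maneuvers

For a periodic attitude history, $W^*$ is the minimum over unit $q$ of the mean of $h(\cdot,q)$. One inequality follows by taking $\tau$ equal to the period in (11), and the other by averaging over $t$.

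*Coning.* The vehicle in [1] has $m=1.225$ kg and $f_{\max}=6.9939$ N, so $A\approx22.84$ m/s². Let $R_d=\exp(\sigma tS(E_3))\exp(\varphi S(e_2))$ with $\cos\varphi=2g/A$, which gives $\varphi\approx30.8^\circ$. As $\sigma\to0$, the moment vanishes and the mean of $h(\cdot,q)$ tends to that of $\frac A2|q^Tb|$.

For $X>0$, the mean of $|X\cos\tau+Y|$ is $\frac2\pi\big(\sqrt{X^2-Y^2}+Y\arcsin(Y/X)\big)$ if $|Y|\le X$, and $|Y|$ otherwise. In both cases it is at least $\frac2\pi\sqrt{X^2+Y^2}$, with equality at $Y=0$. Since $\varphi<45^\circ$, a horizontal $q$ is the worst direction, and
$$W^*\to\frac{A\sin\varphi}{\pi}\approx3.72\ \text{m/s}^2.$$
Thus the thrust alone keeps the vehicle bounded against forces of any direction approaching 38% of its weight. The bound depends on the coning rate and the wind margin.

*Repeated flips.* If $b$ rotates in a plane with unit normal $q$, where $q_3\ge0$, then $W^*\le-gq_3$. For a horizontal flip axis, an arbitrarily weak constant wind can force escape. For any other axis, the vehicle escapes in still air.

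## V. Conclusion and Future Work

For flyable commands in still air, the worst-case position cost of the attitude mode has been determined up to constant factors. One surface-based thrust law, with occasional tilts when they are allowed, attains it without preview. The same law attains the exact wind threshold. With a known witness and a persistently exciting thrust axis, the position mode is not needed.

The constants in (18) have not been optimized. Drag, rotor dynamics and attitude transients that saturate the moment lie outside the analysis. These, together with flight tests, are left for future work.

## Appendix A

**Proposition 1.** Let (10) be applied with realizable moments and $|w|\le W$, and put $q_k=-p(kT)$. Suppose that there are vectors $y_k$ with $|y_k|\le V$ and numbers $\gamma_k,\varepsilon_k,\gamma,\Gamma\ge0$ such that
$$\int_{I_k}\big(h(t,q_k)+q_k^Tw\big)dt\ge q_k^T(y_{k+1}-y_k)+(\gamma_k-\varepsilon_k)|q_k|,\tag{19}$$
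$$\sum_{k=i}^{j-1}\gamma_k\ge\gamma(j-i)-\Gamma\quad(0\le i\le j),\qquad\sum_k\varepsilon_k\le\Gamma.$$
Then
$$|x(t)|\le C\big(1+|x(0)|+|v(0)|^3+\min\{t^{3/2},\gamma^{-3}\}\big),\qquad\limsup_{t\to\infty}|x(t)|\le C(1+\gamma^{-3}),$$
where $C$ depends only on $A,g,W,V,T,\Gamma$.

**Proof of Proposition 1.**

(a) *Properties of the surface.* We have $|\dot v|\le G:=A+g+W$, so solutions exist for all time. Differentiating (9),
$$\frac{\partial s}{\partial v}=I-\frac{|v|^4xv^T}{N^8},\qquad\frac{\partial s}{\partial x}=\frac1{2N^2}\Big(I-\frac{2xx^T}{3N^6}\Big).$$
Since $|v|\le N$, $|x|\le N^3$ and $|x||v|^3\le N^6/2$,
$$\tfrac12|s|\le|p|\le\tfrac32|s|,\qquad|s|\le\tfrac32N,\qquad\Big|s^T\frac{\partial s}{\partial x}v\Big|\le\tfrac34,\qquad|\dot s|\le C.\tag{20}$$

Replace the constant $1$ in $N$ by $\ell^2$. Then $p(\ell,x,v)$ is smooth away from the origin of $\mathbb R^7$, and $p(\sigma^3\ell,\sigma^3x,\sigma v)=\sigma p(\ell,x,v)$ for $\sigma>0$. Compactness of $\{N=1\}$ gives $\|\partial_vp\|\le C$ and $\|\partial_xp\|\le CN^{-2}$. At $\ell=1$ we have $N\ge1$, so $|\dot p|\le C$.

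(b) *Lyapunov candidate.* Since $\sigma\tanh\sigma\ge|\sigma|-1$, (10) and (20) give
$$\frac d{dt}\frac{|s|^2}2\le\frac34+\frac A2-h(t,-p)+p^Tw.$$
The map $q\mapsto h(t,q)+q^Tw$ is $G$-Lipschitz, and $|p+q_k|\le C$ on $I_k$. Writing $s_k=s(kT)$ and using (19),
$$\tfrac12|s_{k+1}|^2-\tfrac12|s_k|^2\le C-q_k^T(y_{k+1}-y_k)-(\gamma_k-\varepsilon_k)|q_k|.$$

Define $M_k=\frac12|s_k|^2+q_k^Ty_k+\frac94V^2+1$. By (20),
$$1+\tfrac14|s_k|^2\le M_k\le\tfrac34|s_k|^2+\tfrac92V^2+1.\tag{21}$$
Since $|(q_{k+1}-q_k)^Ty_{k+1}|\le C$, there is a constant $C_1>0$ with
$$M_{k+1}-M_k\le C_1-(\gamma_k-\varepsilon_k)|q_k|.\tag{22}$$

(c) *Boundedness of the surface variable.* Put $Z_k=\sqrt{M_k}\ge1$ and $Z_*=\sqrt{18V^2+4}$. By (20) and (21), $|q_k|\le3Z_k$ always, and $|q_k|\ge Z_k/2$ when $Z_k\ge Z_*$.

Concavity gives $Z_{k+1}-Z_k\le(M_{k+1}-M_k)/(2Z_k)$. By (22), $Z_{k+1}\le Z_k+C$ always. If $Z_k\ge\bar Z\ge Z_*$, then
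$$Z_{k+1}\le Z_k+\frac{C_1}{2\bar Z}-\frac{\gamma_k}4+\frac32\varepsilon_k.$$

Given $j$, let $i\le j$ be the smallest index such that $Z_k\ge\bar Z$ for $i\le k<j$. Either $i=0$ or $Z_i\le\bar Z+C$. Summing,
$$Z_j\le Z_i+(j-i)\Big(\frac{C_1}{2\bar Z}-\frac\gamma4\Big)+2\Gamma.$$
The choice $\bar Z=Z_*+\sqrt j$ yields $Z_j\le Z_0+C(1+\sqrt j)$.

If $\gamma>0$, the choice $\bar Z=Z_*+4C_1/\gamma$ makes the bracket at most $-\gamma/8$. Then $Z_j\le Z_0+C(1+\gamma^{-1})$. Also, $i=0$ is impossible for large $j$, so the term $Z_0$ can eventually be dropped. Since $|\dot s|\le C$,
$$|s(t)|\le C\big(1+|s(0)|+\min\{\sqrt t,\gamma^{-1}\}\big),\qquad\limsup_{t\to\infty}|s|\le C(1+\gamma^{-1}).\tag{23}$$

(d) *Boundedness of the position.* Suppose that $|s|\le\bar s$, where $\bar s\ge1$, and that $\rho:=|x|^{1/3}\ge4\bar s$. Then $|v|\le\bar s+\rho/2\le\rho$. Hence $N^6\le3\rho^6$ and $N^2\le\frac32\rho^2$, so
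$$\frac{d|x|}{dt}\le|s|-\frac{|x|}{2N^2}\le\frac\rho4-\frac\rho3=-\frac\rho{12}.$$
As long as $|s|\le\bar s$, the distance $|x|$ therefore decreases outside the ball of radius $64\bar s^3$, at a rate of at least $1/3$. Combining this with (23) and $|s(0)|\le|v(0)|+\frac12|x(0)|^{1/3}$ proves both bounds. ∎

**Proposition 2.** Let (6) hold with $\mu>0$, and put $\theta=rT\mu^2/(2(1+rT)^2)\le1/8$. Every solution of $\dot y=-rb_d\tanh(b_d^Ty)+\Delta(t)$ satisfies
$$|y(t+T)|\le|y(t)|-\theta\min\{|y(t)|,1\}+\int_t^{t+T}|\Delta|\,d\tau.\tag{24}$$

**Proof of Proposition 2.** Since $\tanh$ is increasing, the distance from $y$ to the unforced solution with the same value at time $t$ grows at rate at most $|\Delta|$. It therefore suffices to treat $\Delta=0$ and $Y=|y(t)|>0$.

Put $\sigma=|b_d^Ty|$, and take all integrals over $[t,t+T]$. On this interval $|y(\tau)-y(t)|\le r\int\sigma$. Applying (6) to $q=y(t)$ gives $\mu TY\le(1+rT)\int\sigma$. So the mean of $\sigma$ is at least $\mu'Y$, where $\mu'=\mu/(1+rT)\le1$.

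Now $\sigma\tanh\sigma\ge\sigma^2/(1+\sigma)$, and the right side is convex and increasing. By Jensen's inequality,
$$Y^2-|y(t+T)|^2=2r\int\sigma\tanh\sigma\ge\frac{2rT\mu'^2Y^2}{1+Y}.$$
Dividing by $Y+|y(t+T)|\le2Y$ gives (24). ∎

## Appendix B

**Proof of Proposition 3.**

(a) *Below the threshold.* Choose $\tau$ with $H(\tau)>W\tau$. Apply Proposition 1 with $\tau$ in place of $T$, with $y_k=0$, $\varepsilon_k=\Gamma=0$, and $\gamma_k=\gamma=H(\tau)-W\tau>0$.

(b) *Above the threshold.* For each positive integer $j$, choose $t_j$ and a unit vector $q_j$ with
$$\int_{t_j}^{t_j+j}h(t,q_j)\,dt\le jW^*+1.$$
Pass to a subsequence with $q_j\to q$, and let $w=-Wq$. Every admissible thrust history satisfies
$$q^T\big(v(t_j+j)-v(t_j)\big)\le j\big(W^*-W+(A+g)|q-q_j|\big)+1\to-\infty.$$
Hence $v$ is unbounded. Since $|x(t+1)-x(t)-v(t)|\le(A+g+W)/2$, so is $x$. ∎

## Appendix C

**Proof of Proposition 4.** Here constants may also depend on $\mu$ and $\kappa$. Put $\phi=e_x/\sqrt{1+|e_x|^2}$. Condition (14) gives $r\kappa T\le\theta/4$, $16\kappa T\le\theta$ and $\kappa\le1/8$.

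(a) *Position error dynamics.* The argument of clip in (13) lies in $[a_-(u_d),a_+(u_d)]$, so clipping changes it by at most $C|u-u_d|$. By (8),
$$\dot e_v=-rb_d\tanh(b_d^Ts_x)+\Delta,\qquad|\Delta|\le CC_0e^{-\lambda t}.$$

(b) *Boundedness of the velocity error.* Replacing $s_x$ by $e_v$ inside $\tanh$ adds a forcing of norm at most $r\kappa$. Proposition 2 then gives $\limsup_k|e_v(kT)|\le1/4$. Therefore $\sigma_k:=|s_x(kT)|\le1$ for all large $k$. Only such $k$ are considered below.

(c) *Lyapunov candidate.* The variable $s_x$ obeys the equation of Proposition 2, with a forcing of norm at most
$$|\Delta|+\kappa|e_v|\le|\Delta|+\kappa|s_x|+\kappa^2|\phi|.$$
Let $\Sigma_k,\Phi_k,\Delta_k$ be the integrals of $|s_x|,|\phi|,|\Delta|$ over $I_k$. Put $F_k=\Delta_k+\kappa\Sigma_k+\kappa^2\Phi_k$ and $X_k=|e_x(kT)|$. Then
$$\sigma_{k+1}\le(1-\theta)\sigma_k+F_k,\qquad\Sigma_k\le T(\sigma_k+F_k),\qquad X_{k+1}\le X_k-\kappa\Phi_k+\Sigma_k.$$
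The first inequality is (24). The second holds because only the forcing can increase $|s_x|$. The third follows from $\dot e_x=s_x-\kappa\phi$.

Define $U_k=\sigma_k+4\kappa X_k$. Applying the second inequality to half of $\theta\sigma_k$,
$$\begin{aligned}U_{k+1}-U_k&\le-\tfrac\theta2\sigma_k-\tfrac\theta{2T}\Sigma_k+2F_k-4\kappa^2\Phi_k+4\kappa\Sigma_k\\&\le-\tfrac\theta2\sigma_k-2\kappa(\Sigma_k+\kappa\Phi_k)+2\Delta_k.\end{aligned}$$

(d) *Exponential convergence.* If $|e_x|\ge X_k/2$ throughout $I_k$, then $\Phi_k\ge\frac T3\min\{X_k,1\}$. Otherwise $\Sigma_k+\kappa\Phi_k\ge\int_{I_k}|e_v|\ge X_k/2$. So for some $c\in(0,1)$,
$$U_{k+1}\le U_k-c\min\{U_k,1\}+2\Delta_k.$$
Since $\Delta_k$ decays geometrically, $U_k$ eventually stays below $1$ and then decays geometrically. Gronwall's inequality extends the decay between sampling times.

If $R\equiv R_d$, then $\Delta=0$. All bounds then depend only on the size of the initial error and on constants that are unchanged by a time shift. This gives uniformity.

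(e) *Necessity.* Let $\tau,\delta>0$. If (6) fails for all $T,\mu>0$, there are a time $t_1$ and a unit $q$ with $A\int_{t_1}^{t_1+\tau}|q^Tb_d|<\delta/2$. Start at $t_1$ with $e_x=0$ and $e_v=\delta q$. Since $|q^T\dot e_v|\le A|q^Tb_d|$, every admissible thrust leaves $|e_v|>\delta/2$ for a time $\tau$. As $\tau$ is arbitrary, convergence cannot be uniform. ∎

## Appendix D

**Proof of Proposition 5.**

(a) *Rotor limits and pointing error.* Flyable commands have uniformly bounded $\omega_d$ and $u_d$, and hence uniformly bounded $\dot\omega_d$. The exponent in (15) and its first two derivatives are therefore $O(\alpha_0)$. So the moment $u_c$ of $R_c$ satisfies $|u_c-u_d|\le C\alpha_0$. Fix $\alpha_0\le1$ so small that
$$[a_d-r/2,\ a_d+r/2]\subset[a_-(u_c),a_+(u_c)].$$
The command $R_c$ is $C^2$ and causal. Hence (7) gives $R\equiv R_c$, with realizable moments.

Each correction window is the last of a group of $n_c$ windows, and on it $|b-b_d|\le\alpha_0$. Thus $\int_0^t|b-b_d|\le\alpha_0t/n_c\le\alpha t$.

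(b) *Ordinary windows.* Take $y_k=\dot x_d(kT)$ and $\varepsilon_k=0$. By (6) and (12), inequality (19) holds with $\gamma_k=rT\mu$.

(c) *Correction windows.* If $q_k=0$, (19) is trivial. Otherwise let $\vartheta(t)$ be the angle between $b_d$ and $\hat q_k$. The rotation (15) turns $b_d$ toward $\hat q_k$ by the angle $\alpha_0\chi\sin\vartheta$. By Taylor's formula,
$$\hat q_k^Tb=\cos(\vartheta-\alpha_0\chi\sin\vartheta)\ge\cos\vartheta+\tfrac12\alpha_0\chi\sin^2\vartheta.$$
In (4), choose $a=a_d\pm r/2\ge r/2$, with the sign of $\cos\vartheta$. Since $|\cos\vartheta|+\sin^2\vartheta\ge1$,
$$h(t,\hat q_k)-\hat q_k^T\ddot x_d\ge\tfrac r2|\cos\vartheta|+\tfrac r4\alpha_0\chi\sin^2\vartheta\ge\tfrac r4\alpha_0\chi.$$
So (19) holds with $\gamma_k=rT\alpha_0/8$.

(d) *Position bound.* For $\alpha>0$ we have $2\le n_c\le2\alpha_0/\alpha$. The mean $\gamma$ of the periodic sequence $\gamma_k$ is therefore at least $rT(\mu+\alpha)/16$. This also holds for $\alpha=0$.

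Among $j$ consecutive windows, the number of correction windows differs from $j/n_c$ by at most one. Proposition 1 thus applies with $\Gamma=rT$ and gives both position bounds.

Finally, let $\alpha=0$ and assume only (8). Then (12) holds up to an error $C|q|(|b-b_d|+|u-u_d|)$. Its integrals over the windows supply a summable sequence $\varepsilon_k$, and Proposition 1 applies with a larger $\Gamma$. ∎

## Appendix E

**Proof of Proposition 6.** The upper bound is Proposition 5.

For the lower bounds, the thrust axis is kept in a slightly tilted plane, so that gravity pulls the vehicle out of that plane. At regular times the plane turns left or right. The witness prepares its velocity for each turn using the thrust alone, so its attitude does not reveal the direction.

Constants may depend on $L$. In steps (a)–(d), they are independent of $\epsilon$, $K$, $\nu$ and the signs introduced below.

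(a) *The planes.* Let $0<\epsilon\le1$ and let $K\ge2$ be an integer. Take signs $\xi_0,\dots,\xi_K\in\{\pm1\}$ with $\xi_0=\xi_K=1$. In the horizontal plane, with $\perp$ denoting a quarter turn, define
$$n_0=(1,0),\qquad d_k=\frac{n_k^\perp}{|n_k|},\qquad n_{k+1}=n_k+\xi_kd_k.$$
Then $|n_k|^2=k+1$. The $k$-th plane has normal $\bar n_k=(n_k,\epsilon^2)\in\mathbb R^3$.

Put $T_0=T/2$, and fix an integer multiple $P$ of $T_0$ with $P\ge L+T_0$. Define
$$\beta_k=-\frac{\epsilon^2n_k}{|n_k|^2},\qquad Y_k=g\epsilon^2P\Big(\xi_kd_k-\frac{n_k}{2|n_k|^2}\Big).$$
Both are $O(\epsilon^2)$, and
$$n_k^T\beta_k=n_{k+1}^T\beta_k=-\epsilon^2,\qquad n_{k+1}^TY_k=-n_k^TY_k=\tfrac12g\epsilon^2P.\tag{25}$$
In particular, $(\beta_k,1)$ lies in planes $k$ and $k+1$ for either value of $\xi_k$.

(b) *The command.* A thrust axis parallel to $(\beta,1)$ is said to have *slope* $\beta\in\mathbb R^2$. The command $R_d$ is the smallest rotation taking the vertical to that axis. It is a smooth function of the slope.

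Fix a smooth function $\zeta$ equal to $1$ near $0$ and to $0$ on $[T_0/4,\infty)$. Fix a nonzero smooth $\psi$ with compact support in $\mathcal I=(T_0/4,T_0/2)$. Block $k$ is the interval $[kP,(k+1)P]$, with local time $\tau\in[0,P]$. For $1\le k\le K$, prescribe the slope
$$\beta(\tau)=\beta_k+\big(\sigma_k\zeta(\tau)+\epsilon\psi''(\tau)\big)d_k,\qquad\sigma_k=d_k^T\beta_{k-1}=O(\epsilon^2).\tag{26}$$
By (25), it starts at $\beta_{k-1}$, equals $\beta_k$ for $\tau\ge T_0/2$, and satisfies $\bar n_k^T(\beta,1)=0$. It depends only on $\xi_0,\dots,\xi_{k-1}$.

(c) *The witness.* On block $k$, start at the origin with velocity $(Y_{k-1},0)$, and set
$$\ddot x_d=(g+z)(\beta,1)-gE_3,$$
where $z$ is smooth with compact support in $\mathcal I$. As long as $|z|<g$, the slope is (26), whatever $z$ is. We choose $z$ so that the block ends at the origin with velocity $(Y_k,0)$. It suffices to check this along the basis $\bar n_k$, $E_3$, $(d_k,0)$.

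Along $\bar n_k$, the acceleration is $-g\epsilon^2$. By (25), $\bar n_k^Tx_d=\frac12g\epsilon^2\tau(P-\tau)$, which has the required final value and derivative.

Along $E_3$, the conditions are $\int z=\int\tau z=0$.

Along $(d_k,0)$, use $z\zeta=0$ and $\int\psi''=\int\tau\psi''=0$. With integrals over $[0,P]$, the conditions become
$$\epsilon\int z\psi''=d_k^T(Y_k-Y_{k-1})-g\sigma_k\int\zeta,$$
$$\epsilon\int(P-\tau)z\psi''=-P\,d_k^TY_{k-1}-g\sigma_k\int(P-\tau)\zeta.$$
Both right sides are $O(\epsilon^2)$.

The functions $1,\ \tau,\ \psi'',\ (P-\tau)\psi''$ are linearly independent on $\mathcal I$. Indeed, $\psi''$ vanishes near the ends of $\mathcal I$, which removes the first two coefficients of any relation. It is nonzero on some interval, which removes the other two. These four functions therefore have a fixed dual family in $C_c^\infty(\mathcal I)$. A combination of that family with coefficients $O(\epsilon)$ solves all four conditions.

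On blocks $0$ and $K+1$, use the horizontal curves
$$(1-\zeta(\tau))\big[(\tau-P)Y_0+\tfrac12g(\tau-P)^2\beta_0\big]\qquad\text{and}\qquad\zeta(\tau)\big[\tau Y_K+\tfrac12g\tau^2\beta_K\big],$$
with slope equal to the horizontal acceleration divided by $g$. At each junction, positions and velocities match, and the acceleration is the same constant on both sides. The result is a smooth *maneuver* that begins and ends in hover at the origin. Maneuvers can be concatenated, or followed by hover.

(d) *Membership in $\mathcal C_\mu$.* Divide time into cells of length $T_0$. On the second half of each cell, $z=0$ and the slope is constant.

Fix a smooth, horizontal, $T_0$-periodic curve $\varpi$, supported in the interiors of these halves, such that $\varpi_1'',\varpi_2'',1$ are linearly independent there. Add $g\nu\varpi$ to $x_d$, where $0\le\nu\le\epsilon$. This adds $\nu\varpi''$ to the slope. On each such half, equivalence of norms in finite dimension gives, for $q=(q_h,q_3)$,
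$$\int\big|q^T(\beta+\nu\varpi'',1)\big|\ge c\big(\nu|q_h|+|q_3+q_h^T\beta|\big)\ge c'\nu|q|.$$
Every interval of length $T$ contains a full cell, and the slope is bounded. So (6) holds with $\nu=C_2\mu$ for a suitable constant $C_2$, provided $\mu\le\epsilon/C_2$.

The curve $x_d$ and its first four derivatives are $O(\epsilon)$. Hence $a_d=g+O(\epsilon)$, and $\omega_d$ and $u_d$ are $O(\epsilon)$. Recall that $a_-(0)=0$, $a_+(0)=A$ and $r<\min\{g,A-g\}$. For small $\epsilon$, all these commands therefore lie in $\mathcal C_\mu$ and meet the prescribed bound $\delta$. Fix such an $\epsilon$ from now on.

(e) *Choice of the signs.* Fix a controller with preview $L$. Put $t_f=(K+1)P$, and $t_k=(k+1)P-L$ for $1\le k<K$. The sign $\xi_k$ does not affect the command up to time $(k+1)P$. So the state at $t_k$ is determined by the earlier signs.

On $[P,t_f]$, let $\bar n(t)$ start at $\bar n_1$ and jump from $\bar n_k$ to $\bar n_{k+1}$ at $t_k$. Since $P-L\ge T_0$, the slope (26) equals $\beta_k$ on $[t_k,(k+1)P]$. By (25), $\bar n(t)^T(\beta,1)=0$ throughout $[P,t_f]$. Including the term $\nu\varpi''$,
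$$|\bar n|\le\sqrt{K+2},\qquad|\bar n^Tb|\le\sqrt{K+2}\,\big(C\mu+|b-b_d|\big).\tag{27}$$

Define
$$Q(t)=\bar n(t)^T\big(x(t)+(t_f-t)v(t)\big).$$
Its jump at $t_k$ is $\xi_k\,(d_k,0)^T\big(x(t_k)+(t_f-t_k)v(t_k)\big)$. Choose the signs successively so that no jump is positive. Between jumps, (1) gives
$$\dot Q=(t_f-t)\big(a\,\bar n^Tb-g\epsilon^2\big).$$
Put $\mathcal E=\int_0^{t_f}|b-b_d|\,dt$. Integrating over $[P,t_f]$ and using (27),
$$-\sqrt{K+2}\,|x(t_f)|\le Q(t_f)\le Q(P)-\tfrac12g\epsilon^2K^2P^2+AKP\sqrt{K+2}\,\big(C\mu KP+\mathcal E\big).$$

Let $x_0,v_0$ be the vehicle's position and velocity at the start of the maneuver. Since $|\bar n_1|\le\sqrt3$ and the acceleration is bounded, $Q(P)\le C\big(|x_0|+K(1+|v_0|)\big)$. Hence, for a constant $c_1>0$,
$$|x(t_f)|\ge c_1K^{3/2}-C\Big(\mu K^2+K\mathcal E+\sqrt K\,(1+|v_0|)+\frac{|x_0|}{\sqrt K}\Big).\tag{28}$$
In a concatenation of maneuvers, the signs are chosen in chronological order. By causality, (28) then holds for each maneuver, with time measured from its start.

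(f) *Finite horizon.* Take one maneuver, with $x_0=v_0=0$. The budget gives $\mathcal E\le\alpha(K+1)P$. By (28), there are $K_0,c_2>0$ such that
$$|x(t_f)|\ge\tfrac12c_1K^{3/2}\qquad\text{whenever }K_0\le K\le c_2(\mu+\alpha)^{-2}.$$
Choose $K=\lfloor\min\{t/P-1,\ c_2(\mu+\alpha)^{-2}\}\rfloor$. Then $t_f\le t$, and $K\ge K_0$ if $t_0$ is large and $\mu_0$ is small. This proves (i).

(g) *A single command with unbounded drift.* Let $\mu=\alpha=0$. At a starting time $t'$, the state satisfies $|v_0|\le(A+g)t'$ and $|x_0|\le(A+g)t'^2/2$, whatever the controller does.

Choose the lengths of successive maneuvers in advance. Take each $K$ so large that $KP\ge t'$ and the last two terms of (28) contribute at most $\frac12c_1K^{3/2}$. Then $|x|\ge\frac12c_1K^{3/2}$ at the time $t'+t_f\le3KP$. This proves (ii).

(h) *Long-run pointing error.* Let $\mu=0$, and repeat maneuvers with one fixed large $K$. Suppose that $\limsup|x|<\frac12c_1K^{3/2}$. For every $\tau>0$,
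$$|v(t)|\le\frac{|x(t+\tau)|+|x(t)|}\tau+\frac{(A+g)\tau}2.$$
Taking $\tau=K^{3/4}$ gives $|v(t)|\le CK^{3/4}$ for large $t$. In all late maneuvers, the last two terms of (28) are then $O(K^{5/4})$, so (28) forces $\mathcal E\ge c\sqrt K$.

Each maneuver lasts $(K+2)P$. The lower limit of the mean pointing error is therefore at least $c_3/\sqrt K$, for a constant $c_3>0$. Taking $K=\lfloor c_3^2\alpha^{-2}\rfloor$, and decreasing $\mu_0$ if necessary, proves (iii). ∎
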